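Claude

*Autonomous unpublished manuscript*

Research Article

# The Resolution of a Level-Crossing Analog-to-Digital Converter with Adaptive Reference Levels

A level-crossing analog-to-digital converter (LC ADC) can save power by keeping only $p$ of its $2^B$ comparators on and reselecting them once every $M$ clock ticks. We determine the resolution delivered by the best deterministic selection rule, for bounded bandlimited inputs, noiseless comparators, and worst-case steady-state error. Let $\lambda$ be the number of updates per Nyquist interval. For $\lambda$ above an absolute constant, we find the resolution within constant factors for all $B$, $p$, and $M$. As $\lambda$, $p$, and $M/\log_2 p$ tend to infinity, the resolution in bits is asymptotic to

$$\min\big\{B,\ \max\{\log_2 M,\ \kappa\lambda(\log_2 p)^2\}\big\},$$

where $\kappa\in[0.086,0.26]$ is given by an extremal problem for subharmonic functions. Thus the comparators contribute through the square of $\log_2 p$, and their contribution does not add to that of the timer.

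## 1. INTRODUCTION

Level-crossing (LC) sampling describes a signal by the times at which it passes a set of reference levels [1–3]. Guan, Kozat, and Singer [4] proposed a flash architecture in which a few comparators are powered and a digital circuit periodically decides which ones. They used exponential weights to compete with the best fixed level set, and later with sequences of level sets [5]. Such comparisons leave a basic design question unanswered: how accurate can this converter be? The algorithms of [4] also need auxiliary measurements of the input, and the bandwidth analysis in [4, Appendix A] uses the full set of levels.

Two mechanisms for obtaining accuracy are known. The first is timing. A crossing locates the signal with an error proportional to the clock period [2], and one comparator with a continuously varying dither reference attains this order of error uniformly on bounded bandlimited signals [6]. The second is prediction [7]. When feedback acts at every tick, the filters of Güntürk [8] and of Deift, Güntürk, and Krahmer [9] give an error exponentially small in the oversampling ratio. In the architecture of [4], however, the levels are frozen for many ticks. The input need not cross any of them, and many comparisons must be planned before any of their outcomes is seen. We know of no earlier matching bounds for this situation.

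In this paper, we obtain such bounds for deterministic rules that see only their own comparators, under the worst-case criterion of Section 2. For large $p$, a clock with many more than $\log_2 p$ ticks per update lets $p$ frozen levels yield $\kappa(\log_2p)^2$ bits of resolution per update, against the $\log_2(p+1)$ bits of one flash conversion. At a fixed and sufficiently high update rate, one comparator obtains nearly all the bits of an arbitrarily fine timer, if the level grid is equally fine. Finally, for large $p$, no rule improves in leading order on the better of these two schemes.

Section 2 sets up the model. Section 3 presents two algorithms, the converse, and the resulting resolution law. Section 4 applies the law to the number of comparators that must be on. The proofs of the theorems are in the appendices.

## 2. THE CONVERTER AND ITS RESOLUTION

Throughout, $\log$ is to base 2 and $\ln$ is the natural logarithm.

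### 2.1. The input and the architecture

The input $x$ is real, bounded by 1, and bandlimited to $f_{\max}$. That is, it is an entire function of exponential type at most $\Omega=2\pi f_{\max}$.

The available levels are the multiples of $\delta=2^{1-B}$. Only $2^B$ of them need hardware, since the other comparisons have known outcomes. The clock ticks at $0,\tau,2\tau,\dots$, and the levels are updated every $v=M\tau$ seconds, where $M\ge1$ is an integer. We put

$$\lambda=\frac{1}{2f_{\max}v}.\tag{1}$$

### 2.2. The selection rule

During the *block* $[nv,(n+1)v)$, a fixed set of at most $p$ levels is on, where $1\le p\le 2^B$. At each tick $t$, the comparator with level $L$ reports whether $x(t)>L$. Equivalently, it reports its initial state in the block and its quantized crossing times. A *rule* chooses each level set as a deterministic function of the reports from earlier blocks.

### 2.3. Reconstructed signal and its error

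A decoder with delay $D$ computes $\hat x(t)$ from the reports up to time $t+D$. Define

$$\epsilon^*=\inf\ \limsup_{t\to\infty}\ \sup_x|x(t)-\hat x(t)|,\qquad b^*=\log\frac1{\epsilon^*},\tag{2}$$

where the infimum is over all rules and all decoders with finite delay. We call $b^*$ the *resolution*. The constant inputs in $(0,\delta)$ cannot be told apart, so $b^*\le B$.

## 3. GETTING THE BEST POSSIBLE RESOLUTION

### 3.1. The constant $\kappa$

If the past of the input is known within $\epsilon$, the uncertainty $t$ blocks ahead is roughly $\epsilon\exp\sqrt{8t\ln(1/\epsilon)/\lambda}$. The comparators must undo this growth, and they can reduce it by a factor of about $p$. This suggests that $\ln(1/\epsilon)$ has order $\lambda\ln^2p$.

The exact constant must account for the variation of accuracy within a block. Let $\mathcal U$ be the class of subharmonic functions $u\not\equiv-\infty$ on $\mathbb C$ for which $u(z)-\operatorname{Re}\sqrt z$ is bounded above. Set

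$$g=\sup_u\ \inf_{0\le t\le1,\ k=1,2,\dots}\big[u(t)-u(t-k)\big],\qquad \kappa=\frac{\ln2}{8g^2},\tag{3}$$

where $u$ ranges over the members of $\mathcal U$ that are bounded on $[0,1]$. Appendix A shows that $1/\sqrt3\le g\le1$. Hence $(\ln2)/8\le\kappa\le3(\ln2)/8$.

### 3.2. A predictive algorithm

The first algorithm divides the comparators into groups and aims each group at a different tick of the coming block.

> **Step 1.** Set $r=\min\{M,\lceil\log^2p\rceil\}$, $Q=\lfloor p/r\rfloor$, and $t_i=\lfloor iM/r\rfloor/M$ for $0\le i<r$.
>
> **Step 2.1.** Before block $n$, find for each $i$ the smallest closed interval containing $x((n+t_i)v)$ for all inputs consistent with the earlier reports.
>
> **Step 2.2.** Divide each interval into $Q$ equal parts, and turn on the levels nearest to the division points.

Algorithm 1: Predictive level selection, for large $p$.

**Theorem 1.** *Along any sequence of parameters with $\lambda\ge1$, $p\to\infty$, and $M/\log p\to\infty$, Algorithm 1 with a zero-delay decoder attains resolution at least*

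$$(1-o(1))\min\{B,\ \kappa\lambda\log^2p\}.\tag{4}$$

See Appendix B for the proof.

### 3.3. A one-comparator algorithm

The second algorithm places a level just ahead of the signal and waits for it to be crossed. Its step size adapts multiplicatively, as in Jayant's delta modulator [10]. The numerical constants are not optimized.

> **Step 1.** Set $J=5000$, $B_0=\max\{1,\min\{B,\lfloor\log M\rfloor\}\}$, and $\delta_0=2^{1-B_0}$. Start with level $L=0$ and step $s=\delta_0$.
>
> **Step 2.1.** Run a *round* of three phases, up, down, and up, each lasting $2J$ blocks. After a block of an up phase, raise $L$ by $s$ if the last report was $x>L$. After a block of a down phase, lower $L$ by $s$ if the last report was $x\le L$. Otherwise hold $L$.
>
> **Step 2.2.** If the level moved at least $J$ times in the round, double $s$. Otherwise replace $s$ by $\max\{s/2,\delta_0\}$. Return to Step 2.1.

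Algorithm 2: Forcing crossings with one comparator.

**Theorem 2.** *There is an absolute constant $C$ such that, for $\lambda\ge C$ and all $B$ and $M$, Algorithm 2 with a finite-delay decoder attains resolution at least*

$$(1-C/\lambda)\min\{B,\log M\}-C.\tag{5}$$

The required update rate does not grow with $B$ or $M$. See Appendix C for the proof.

### 3.4. A limit for every rule

**Theorem 3.** *For every $\eta>0$ there is $p_0$ such that, for all $B$, $p$, $M$, and $\lambda\ge1$,*

$$b^*\le(1+\eta)\max\big\{\log M,\ \kappa\lambda\log^2\max(p,p_0)\big\}.\tag{6}$$

*The bound also holds for decoders with unlimited delay.*

The proof, in Appendix D, builds a bandlimited input that avoids every active level at every tick. Its successive choices are in the spirit of Schmidt's games [11].

### 3.5. The resolution law

**Theorem 4.** *(i) There are absolute constants $c,C,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$ and all $B$, $p$, and $M$, one has $cF\le b^*\le CF$, where*

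$$F=\min\big\{B,\ \log M+\lambda\ell\min(M,\ell)\big\},\qquad \ell=\log(p+1).\tag{7}$$

*(ii) If $\lambda$, $p$, and $M/\log p$ tend to infinity, at arbitrary relative rates, then*

$$b^*=(1+o(1))\min\big\{B,\ \max\{\log M,\ \kappa\lambda\log^2p\}\big\}.\tag{8}$$

For $M=1$, part (i) recovers the familiar exponential accuracy of feedback at every tick. See Appendix E for the proof.

## 4. HOW MANY COMPARATORS MUST BE ON

**Corollary 1.** *Fix $\lambda\ge1$, and let $B\to\infty$ with $M/\sqrt B\to\infty$ and $\log M=o(B)$. Then $b^*=(1-o(1))B$ if and only if*

$$\log p\ge(1-o(1))\sqrt{B/(\kappa\lambda)}.\tag{9}$$

Necessity follows from Theorem 3. For sufficiency, apply Theorem 1 using no more than $2^{\sqrt{B/(\kappa\lambda)}}$ of the comparators.

For example, with updates at the Nyquist rate and $B$ ticks per update, $2^{\Theta(\sqrt B)}$ active comparators are necessary and sufficient for $(1-o(1))B$ bits. The sufficient condition in [4, Appendix A] uses $2^B$ levels and on the order of $2^B$ ticks per Nyquist interval.

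## 5. SUMMARY

For deterministic rules, noiseless comparators, and bounded bandlimited inputs, we found the worst-case steady-state resolution of the adaptive LC ADC. It is known within constant factors for $\lambda\ge\lambda_0$, and to leading order in the limit of Theorem 4(ii). Below the cap of $B$ bits, its order grows linearly with $M$ until $M$ is about $\log(p+1)$, and then stays unchanged until the timer alone does better. We have no closed form for $\kappa$, and we make no claim about computational cost or acquisition time.

## APPENDIX

Except in Appendix C, we take $v=1$, so that $\Omega=\pi/\lambda$. A bounded function $f$ of exponential type at most $\Omega$ satisfies $\|f'\|_\infty\le\Omega\|f\|_\infty$ and $|f(z)|\le\|f\|_\infty e^{\Omega|\operatorname{Im}z|}$. Uniformly bounded sequences of such functions have locally uniformly convergent subsequences [12]. Basic facts about subharmonic functions are in [13]. The letter $C$ denotes constants that may change from line to line.

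## A. THE EXTREMAL PROBLEM

For continuous $m$ on $[0,1]$, say that $u$ *obeys* $m$ if $u(t-k)\le m(t)$ for all $t\in[0,1]$ and integers $k\ge1$. We use the following fact.

**(F)** Let $u_j$ be subharmonic and locally uniformly bounded above. Suppose that, for each $k\ge1$, $u_j(t-k)\le m(t)+o(1)$ uniformly in $t$. Then the upper limit $u(z)=\limsup_{j\to\infty,\,w\to z}u_j(w)$ is subharmonic or identically $-\infty$, and it obeys $m$.

The last assertion follows from the harmonic measure of a slit disc. A subharmonic function that is at most $K\ge0$ on $|z-z_0|\le\rho$, and at most 0 on a radius, is at most $2K\sqrt{|z-z_0|/\rho}$.

**Lemma A.1.** *One has $1/\sqrt3\le g\le1$, and for every $\eta>0$ the following hold.*

*(i) There is a continuous $m\ge0$ such that every $u\in\mathcal U$ obeying $m$ satisfies $u\le m+g+\eta$ on $[0,1]$.*

*(ii) There are a continuous nondecreasing $\bar m\ge0$ and a $u\in\mathcal U$ obeying $\bar m$, with $u\ge\bar m+g-\eta$ on $[0,1]$. This $u$ is symmetric under conjugation and harmonic off $(-\infty,0]$. Its restriction to $[0,\infty)$ is continuous, and $u-\operatorname{Re}\sqrt z$ is bounded.*

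*Proof. Step 1.* For continuous nondecreasing $m$, let $U_m$ be the supremum of the members of $\mathcal U$ that obey $m$. The function $m(0)+\operatorname{Re}\sqrt z$ is one of them. Together with the maximum principle in the slit plane, this gives

$$m(0)+\operatorname{Re}\sqrt z\le U_m(z)\le m(1)+\operatorname{Re}\sqrt z.\tag{A.1}$$

By (F), the upper regularization of $U_m$ obeys $m$, so it equals $U_m$. Thus $U_m\in\mathcal U$. It is symmetric, and Poisson modification shows that it is harmonic off $(-\infty,0]$. Since its order is less than one, it has the representation

$$U_m(z)=U_m(1)+\int_{(-\infty,0]}\ln\frac{|z-s|}{1-s}\,d\sigma(s),\qquad\sigma\ge0.$$

Hence it is nondecreasing on $[0,\infty)$.

*Step 2.* Put $m_0=0$ and $m_{n+1}=U_{m_n}|_{[0,1]}$. We claim that

$$0\le m_n(t+\zeta)-m_n(t)\le\sqrt{n\zeta}\qquad(0\le t\le t+\zeta\le1).\tag{A.2}$$

Assume this for $n$, write $U=U_{m_n}$, and take $t,\zeta\in[0,1]$ and $k\ge1$. If $t+\zeta\le1$, then $U(t+\zeta-k)\le m_n(t)+\sqrt{n\zeta}$. Otherwise (A.1) and the Cauchy–Schwarz inequality give

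$$U(t+\zeta-k)\le m_n(t)+\sqrt{n(1-t)}+\sqrt{t+\zeta-1}\le m_n(t)+\sqrt{(n+1)\zeta}.$$

So $U(\cdot+\zeta)-\sqrt{(n+1)\zeta}$ belongs to $\mathcal U$ and obeys $m_n$. It is therefore at most $U$, which proves (A.2) for $n+1$.

*Step 3.* The average $u_n=\frac1n\sum_{j<n}U_{m_j}$ obeys $\bar m=\frac1n\sum_{j<n}m_j$ and equals $\bar m+m_n/n$ on $[0,1]$. Hence $m_n(0)\le ng$.

Conversely, let $u$ compete in (3) with infimum $g'$, normalized so that $\sup_{[0,1]}u=0$. If $u+jg'\le m_j$ on $[0,1]$, then $u+(j+1)g'$ obeys $m_j$. By induction $u+ng'\le m_n$, so $m_n(1)\ge ng$. With (A.2), we obtain

$$|m_n(t)-ng|\le\sqrt n\qquad(0\le t\le1).\tag{A.3}$$

Taking $n\ge\eta^{-2}$ and $u=u_n$ proves (ii).

For (i), we use a standard device of nonlinear Perron–Frobenius theory [14]. Put $g'=g+\eta$ and $m=\min_{0\le j<n}(m_j-jg')$. If $u$ obeys $m$, then $u+jg'\le m_{j+1}$ on $[0,1]$ for $j<n$. Since $m_n-ng'\le m_0$, it follows that $u\le m+g'$. Adding a constant makes $m$ nonnegative.

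Finally, $g\le m_1(1)=1$, and $u=\operatorname{Re}\sqrt{z+1/3}$ has infimum $1/\sqrt3$ in (3). □

To pass between $\mathcal U$ and bandlimited signals, let $A>0$ and define

$$a=\Big(\frac A{2\Omega}\Big)^2,\qquad\Theta(z)=\Omega\int_0^z\sqrt{\frac{a-w}{w}}\,dw,\qquad W=\operatorname{Re}\Theta$$

on $G=\mathbb C\setminus((-\infty,0]\cup[a,\infty))$. The function $W$ is harmonic in $G$ and extends continuously to $\mathbb C$. It vanishes on $(-\infty,0]$ and equals $\pi\Omega a/2=\lambda A^2/8$ on $[a,\infty)$. Expansion at infinity shows that $W-\Omega|\operatorname{Im}z|$ is bounded, so

$$\Omega|\operatorname{Im}z|\le W(z)\le\lambda A^2/8+\Omega|\operatorname{Im}z|.\tag{A.4}$$

The map $\omega=(\Theta/A)^2$ is analytic off $[a,\infty)$. Direct estimation gives $|\omega'(z)|\le1+|z|/a$, and $\omega(s)\le s$ for $s\le0$. As $A\to\infty$, we have $\omega(z)\to z$ and $W/A\to\operatorname{Re}\sqrt z$, locally uniformly in $z$ and uniformly in $\lambda\ge1$.

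## B. PROOF OF THEOREM 1

Fix $\eta>0$, take $m$ from Lemma A.1(i), and put $C_0=\max m+g+3\eta$. Consecutive points of the form $t_i-k$ are at most $2/r$ apart.

**Lemma B.1.** *Suppose $A$ and $r/A$ are sufficiently large, depending only on $\eta$. Let $\lambda\ge1$ and $\epsilon\ge2e^{-\lambda A^2/8}$. Let $f$ be real, bounded by 2, and of type at most $\Omega$, with*

$$|f|\le\epsilon e^{C_0A}\ \text{ on }(-\infty,0],\qquad|f(t_i-k)|\le\epsilon e^{Am(t_i)}\ \text{ for all }i\text{ and }k\ge1.$$

*Then $|f(t)|<\epsilon e^{A(m(t)+g+2\eta)}$ on $[0,1]$.*

*Proof.* Otherwise take a sequence of counterexamples with $A\to\infty$ and $r/A\to\infty$, and consider $u_A=A^{-1}\ln|f/\epsilon|$.

The function $Au_A-C_0A-W$ is subharmonic in $G$, bounded above by (A.4), and nonpositive on the two slits. Hence $u_A\le C_0+W/A$. The upper limit $u$ of the sequence therefore satisfies $u\le C_0+\operatorname{Re}\sqrt z$.

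Fix $k\ge1$ and a nondegenerate interval $I\subset[0,1]$. By the bound just obtained and Cauchy's estimates, a Taylor polynomial $P$ of degree $d=O_k(A)$ approximates $f(\cdot-k)/\epsilon$ within 1 on $[0,1]$. The subset of $I$ where $|P|>2e^{A\max_Im}$ consists of at most $d+1$ intervals. None contains a point $t_i$, so together they occupy a fraction $\theta=O(d/(r|I|))\to0$ of $I$.

The Remez inequality [15] states that a polynomial of degree $d$, bounded by 1 outside a fraction $\theta\le1/2$ of an interval, is bounded by $e^{Cd\sqrt\theta}$ on the whole interval. Thus $u_A(t-k)\le\max_Im+o(1)$ on $I$. Since $I$ is arbitrary, (F) shows that $u$ obeys $m$.

The counterexamples also give $u(t)\ge m(t)+g+2\eta$ at some $t\in[0,1]$. This contradicts Lemma A.1(i). □

*Proof of Theorem 1.* Set $A=\min\{(\ln p)/(g+3\eta),\ B^{2/3}\}$. Eventually Lemma B.1 applies, $e^{\eta A}\ge2$, and $Q\ge4e^{A(g+2\eta)}$.

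Let $\epsilon_j=2^{1-j}$. Let $H_j$ be the following assertion: for all sufficiently large $n$, every difference $f$ of two inputs with the same reports through block $n$ satisfies

$$|f|\le\epsilon_je^{C_0A}\ \text{ on }[n,n+1],\qquad|f(n+t_i)|\le\epsilon_je^{Am(t_i)}\ \text{ for all }i.$$

The assertion $H_0$ is trivial. Assume $H_j$, where $j\le\min\{B-2,\lambda A^2/(8\ln2)\}$. For all large $n$, two inputs with the same reports *before* block $n$ must satisfy

$$|f(n+t)|\le\epsilon_je^{A(m(t)+g+2\eta)}\qquad(0\le t\le1).\tag{B.1}$$

Indeed, a limit of translated violations would contradict Lemma B.1.

Now (B.1) gives the first inequality of $H_{j+1}$. It also bounds the intervals in Algorithm 1, so the reports at $n+t_i$ leave an uncertainty of at most

$$\epsilon_je^{A(m(t_i)+g+2\eta)}/Q+\delta\le\epsilon_{j+1}e^{Am(t_i)}.$$

This proves $H_{j+1}$.

Let the decoder output any input consistent with the earlier blocks. By (B.1) for the last admissible $j$, its resolution is at least $\min\{B,\lambda A^2/(8\ln2)\}-O_\eta(A)$. Here $A=o(B)$ and $A=o(\lambda A^2)$. If $A=B^{2/3}$, the minimum is eventually $B$. Letting $\eta\to0$ gives (4). □

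## C. PROOF OF THEOREM 2

**Lemma C.1.** *Let $P$ be a polynomial of degree $d\ge1$. For all real $t$ outside a set of measure $Cd$,*

$$|P(s)|\le2^{|s-t|/10}|P(t)|\quad\text{for every real }s.\tag{C.1}$$

*Proof.* Reflect the zeros in the upper half-plane to obtain $P_*$ with $|P_*|=|P|$ on $\mathbb R$. In the upper half-plane, $P_*'/P_*=\int(z-s)^{-1}d\sigma(s)$, where $\sigma$ is the sum of the Poisson measures of the zeros and has mass $d$. Real zeros contribute point masses.

By the classical weak-type inequality for Cauchy integrals [16], the supremum of $|P_*'/P_*|$ over the cone $|\operatorname{Re}z-t|\le\operatorname{Im}z$ exceeds $\alpha$ only for $t$ in a set of measure $Cd/\alpha$. For any other $t$, integration along an edge of the cone gives

$$|P(s)|\le|P_*(s+i|s-t|)|\le e^{\sqrt2\alpha|s-t|}|P(t)|.$$

Take $\alpha=(\ln2)/(10\sqrt2)$. □

*Proof of Theorem 2.* Measure time in rounds, so that $\Omega=6J\pi/\lambda$. Regard each move as occurring immediately after the report that causes it, and shift the round boundaries accordingly.

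Consider a window $I$ of $N=C_1B_0$ rounds, where $C_1$ is a large absolute integer. For $\lambda$ above an absolute constant, $\Omega N\le B_0$, and an input changes by at most $\pi/(\lambda M)\le\delta_0$ per tick.

*Step 1 (most rounds are regular).* Taylor's theorem gives a real polynomial $P$ of degree at most $3B_0$, which we may take nonconstant, with $|P-x'|\le\delta_0$ on $I$. For the round $I_n$, put

$$Z_n=\delta_0+\max_{t\in I}|P(t)|\,2^{-\operatorname{dist}(t,I_n)/10}.$$

Then $|x'|\le Z_n$ on $I_n$, $\delta_0\le Z_n\le3$, and $|\log(Z_{n+1}/Z_n)|\le0.1$.

Call a round *regular* if it and its two neighbors lie in $I$ and contain no zero of $PP'$, and each neighbor contains a point satisfying (C.1). At most $CB_0$ rounds are irregular, with $C$ independent of $C_1$.

For a regular round, $|P|$ is monotone between those two points, so $|P|\ge2^{-0.2}(Z_n-\delta_0)$ on $I_n$. If also $Z_n\ge6\delta_0$, then $|x'|\ge Z_n/2$ throughout $I_n$.

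*Step 2 (many rounds have a small step).* Let $s_n$ be the step and $e_n=|x-L|$ at the start of round $n$. Define

$$E_n=\max\{e_n,512s_n,16Z_n\},\qquad\Psi_n=\log\frac{E_n^2}{s_nZ_n}\ge0.$$

Every move is toward the signal. Hence $|x-L|$ is at most $\max(e_n,s_n)$ plus the variation of $x$ since the round began. In particular, $e_{n+1}\le17E_n/16$. Each phase has at most $1+17E_n/(16s_n)$ moves, so a doubling requires $1024s_n\le E_n$.

While all steps are at most 1, we have $|L|\le2$ and $e_n\le3$. A doubling then requires $s_n\le48/1024$. By induction the steps never exceed 1, and so $\Psi_n\le2B_0+16$.

In a round without doubling, both reports occur. At some moment, therefore, $|x-L|\le s_n$. It follows that $e_{n+1}\le s_n+Z_n$ and $E_{n+1}=\max\{512s_{n+1},16Z_{n+1}\}$. There are three cases.

- If the step doubles, then $E_{n+1}\le2^{0.1}E_n$, and $\Psi$ falls by at least $0.7$.
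- If it does not double, $s_n>\delta_0$, and $s_n\ge Z_n/14$, then $E_{n+1}=256s_n\le E_n/2$, and $\Psi$ falls by at least $0.9$.
- Otherwise call the round *useful*. Then $E_{n+1}\le2^{0.1}E_n$, and $\Psi$ rises by at most $1.3$.

Summing over the window shows that at least $0.35N-B_0-8$ rounds are useful. For large $C_1$, at least $N/4$ rounds are both useful and regular.

*Step 3 (these rounds give accurate samples).* Suppose consecutive reports differ, and the two levels involved differ by at most $\delta_0$. Then all inputs with these reports agree within $2\delta_0$ at the first of the two ticks. Such a pair occurs in every useful round with $s_n=\delta_0$.

In any other useful regular round, $\delta_0\le s_n<Z_n/14$, so $|x'|\ge Z_n/2$. Suppose $x$ is increasing. The down phase ends with $x>L$, because the round has fewer than $J$ moves. Within the first $J$ blocks of the next phase, some last report is $x\le L$. At the first such report, $L-x<s_n$. The level is then held until it is crossed. At least $1/6$ of the round remains in that phase, during which $x$ rises by at least $Z_n/12>s_n$. So the report changes at an unchanged level.

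For decreasing $x$, the same argument applies to the first two phases.

*Step 4 (reconstruction).* Let $f$ be the difference of two inputs with the same reports through $I$. Approximate $f$ within $\delta_0$ on $I$ by a polynomial $\Pi$ of degree at most $3B_0$. The set $\{t\in I:|\Pi(t)|\le3\delta_0\}$ has at most $3B_0$ components and meets at least $N/4$ rounds. Its measure is therefore at least $N/4-6B_0\ge N/5$. On this set, $|f|\le4\delta_0$.

Now take differences $f_j$ whose reports agree up to $t_j+D_j$, with $t_j,D_j\to\infty$. Any locally uniform limit $f$ of $f_j(t_j+\cdot)$ satisfies $|f|\le5\delta_0$ on at least a tenth of every interval of length $2N$.

Kovrijkine's form of the Logvinenko–Sereda theorem [17] states that, for such a set $E$ and bounded $f$ of type at most $\Omega$,

$$\|f\|_\infty\le e^{C(\Omega N+1)}\sup_E|f|.$$

Hence $\|f\|_\infty\le\delta_0e^{C(B_0/\lambda+1)}$. By compactness, for some finite delay and all late times, consistent inputs agree within twice this bound. This proves (5). □

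## D. PROOF OF THEOREM 3

**Lemma D.1.** *Fix $0<\gamma<g$ and an integer $q\ge1$. There is a constant $C_2$ such that, for all sufficiently large $A$ and all $\lambda\ge1$, some real entire $\phi$ of type at most $\Omega$ satisfies*

$$1\le|\phi(t)|\le e^{C_2A},\qquad\sum_{k\ge1}(1+k)^{2q}|\phi(t-k)|\le e^{-\gamma A}|\phi(t)|\qquad(0\le t\le1),\tag{D.1}$$

$$\sum_{k\in\mathbb Z}|\phi(t-k)|\le\Lambda:=e^{\lambda A^2/8+C_2A}\qquad(t\in\mathbb R).\tag{D.2}$$

*Proof. Step 1.* Choose $\eta>0$ with $\gamma+4\eta<g$, and take $u,\bar m$ from Lemma A.1(ii). Constants below may depend on $u$ and $q$, but not on $A$ or $\lambda$.

The function $h(\zeta)=u(\zeta^2)-\operatorname{Re}\zeta$ is bounded and harmonic in the right half-plane. Define

$$V=A\,u\circ\omega=W+A\,h(\Theta/A).$$

It is subharmonic off $[a,\infty)$, harmonic in $G$, and within $CA$ of $W$. By symmetry it extends continuously across $[a,\infty)$.

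On $(a,\infty)$, its upward normal derivative is $|\Theta'|(1+\partial h/\partial\operatorname{Re}\zeta)$, evaluated where $\operatorname{Re}\zeta=\lambda A/8$. This is positive for large $A$, since $|\nabla h|\le C/\operatorname{Re}\zeta$. The point $a$ is removable, so $V$ is subharmonic on $\mathbb C$.

*Step 2.* We round the Riesz measure of $V$ to integer masses, a standard way to construct entire functions. Let $S$ be its distribution function, normalized to vanish on $(0,a)$, and put

$$R(z)=\operatorname{Re}\int\big(\lfloor S(s)\rfloor-S(s)\big)\Big(\frac1{z-s}+\frac s{1+s^2}\Big)ds.$$

The Riesz measure of $V+R$ is $d\lfloor S\rfloor$. Thus $V+R=\ln|\phi_0|$ on $G$ for an entire function $\phi_0$, which by symmetry can be taken real. Since $|\lfloor S\rfloor-S|\le1$,

$$|R(z)|\le C\ln\frac{2+|z|}{\min\{1,\operatorname{dist}(z,\partial G)\}},$$

with an absolute constant.

The Riesz measure of $u$ is nonzero. Therefore the number of zeros of $\phi_0$ in some fixed interval of $(-\infty,0]$ tends to infinity with $A$. Divide out a sufficiently large fixed number of them to obtain $\phi_1$. The submean inequality on the circle $\Gamma_z$, with center $z$ and radius $1/(A(1+|z|))$, gives

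$$|\phi_1(z)|\le A^C(1+|z|)^{-2q-2}\exp\max_{\Gamma_z}V.\tag{D.3}$$

Put $\phi(z)=\phi_1(z+1/A)$. By (A.4) and (D.3), $\phi$ has type at most $\Omega$, satisfies (D.2), and is at most $e^{C_2A}$ in modulus on $[0,1]$. The bound on $R$ also gives, for large $A$,

$$|\phi(t)|\ge A^{-C}e^{A(\bar m(t)+g-2\eta)}\qquad(0\le t\le1).\tag{D.4}$$

*Step 3.* The upper limit of the translates $u(\cdot-k)$ is bounded above on $\mathbb C$, and hence is constant. By (F), this constant is at most $\bar m(0)$. So there is $k_0$ such that $u\le\bar m(0)+\eta$ within distance 1 of $(-\infty,1-k_0]$.

Let $w\in\Gamma_{t-k+1/A}$. If $k>k_0$, then $\omega(w)$ lies in that region, by the bounds on $\omega$ in Appendix A. If $1\le k\le k_0$, then $\omega(w)\to t-k$ uniformly, and we use upper semicontinuity. In both cases $u(\omega(w))\le\bar m(t)+\eta$ for large $A$. Hence

$$|\phi(t-k)|\le A^Ck^{-2q-2}e^{A(\bar m(t)+\eta)}.$$

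Together with (D.4), this proves (D.1). □

*Proof of Theorem 3. Step 1.* Since $b^*$ is nondecreasing in $p$, we may assume that $p$ is large. Fix a rule. Apply Lemma D.1 with $A=\gamma^{-1}\ln(5p)$, and put

$$\nu=\frac{M^{-1/q}}{10q\lambda},\qquad w(t)=(\nu^2+\sin^2\nu t)^q,\qquad\mu=10^{-3}\nu^2\min\Big\{\frac1\Lambda,\frac{e^{-C_2A}}M\Big\}.$$

The function $w$ has type at most $\Omega$, is at most 2, and satisfies $w(t+s)\le(1+|s|)^{2q}w(t)$. We construct

$$x(t)=\tfrac12\cos\nu t+\mu\sum_{n\ge0}c_nw(n)\phi(t-n),\qquad|c_n|\le1.\tag{D.5}$$

By (D.2), every partial sum of the perturbation is bounded by $\nu^2/500$. Its first two derivatives are therefore bounded by $\nu^2/50$.

*Step 2.* Suppose $c_0,\dots,c_{n-1}$ and the reports before block $n$ are fixed. These reports determine the levels of block $n$. Let $y$ be the part of (D.5) chosen so far, and put $\rho(t)=\mu w(n)|\phi(t-n)|$. We seek $c_n$ such that

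$$|y(t)+c_n\mu w(n)\phi(t-n)-L|>\frac{2\rho(t)}{5p}\tag{D.6}$$

for every tick $t$ and active level $L$ of the block.

Each pair $(t,L)$ excludes an interval of length $4/(5p)$. This interval can meet $[-1,1]$ only if

$$|y(t)-L|\le2\rho(t)\le2\cdot10^{-3}\nu^2w(n)/M.\tag{D.7}$$

For each level, at most two ticks satisfy (D.7), as the following two cases show.

- If $|\sin\nu n|\ge3\nu$, then $|y'|\ge\nu^2/2$ on the block. The values at distinct ticks differ by at least $\nu^2/(2M)$.
- If $|\sin\nu n|<3\nu$, then $|y''|\ge\nu^2/4$ on the block. The values at any three ticks span at least $\nu^2/(8M^2)$, while $w(n)\le(10\nu^2)^q\le1/M$.

The excluded length is thus at most $8/5<2$, so $c_n$ exists. Define the reports of block $n$ by the signs in (D.6).

*Step 3.* By (D.1), all later terms together change the value at $t$ by at most $\rho(t)/(5p)$. Hence $x$ produces exactly the reports used in its construction, and at every tick

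$$|x(t)-L|>\frac{\rho(t)}{5p}\ge\frac{4^{-q}\mu w(t)}{5p}.$$

The two admissible inputs $x\pm4^{-q}\mu w/(5p)$ therefore give identical reports forever. Since $w\ge1$ at arbitrarily late times, every decoder has error at least $4^{-q}\mu/(5p)$. Thus

$$\ln\frac1{\epsilon^*}\le\max\Big\{\frac{\lambda A^2}8,\ln M\Big\}+\frac2q\ln M+2\ln\lambda+O_{q,\gamma}(A).$$

The last two terms are $o(\lambda A^2)$, uniformly in $\lambda\ge1$. Choosing $q$ large, $\gamma$ close to $g$, and then $p_0$ large proves (6). □

## E. PROOF OF THEOREM 4

Part (ii) follows from Theorems 1–3 and $b^*\le B$. We prove part (i).

*Step 1 (upper bound).* If $M>\ell$, use Theorem 3 and $b^*\le B$.

Otherwise consider the inputs of period $N$. They form the unit ball of a normed space of dimension at least $N/\lambda-1$. Suppose a scheme has error at most $\epsilon$ from some time on. Then the reports from $M(N+O(1))$ ticks divide this ball into sets of diameter at most $2\epsilon$. Each tick has at most $p+1$ outcomes. Comparing volumes and letting $N\to\infty$ gives $b^*\le\lambda M\ell+1$.

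*Step 2 (a predictor).* Put $q=\max\{1,\lfloor(\log p)/7\rfloor\}$ and $r=\min(M,q)$. Use every $\lceil M/r\rceil$th tick. There are at most $q$ such ticks per block, and their oversampling ratio $\lambda'$ is at least $\lambda r/2$.

Following [8], predict a sample by Lagrange extrapolation from the lags $1+9j^2$, $0\le j<n=\lfloor\lambda'/60\rfloor$. Call this filter $H_0$. Its error on an input is at most

$$\frac{(\pi/\lambda')^n}{n!}\prod_{j<n}(1+9j^2)\le(9\pi n/\lambda')^n\le2^{-n}.$$

Let $K=\prod_{i\ge1}(1+1/(9i^2))=\sinh(\pi/3)/(\pi/3)$. The weight for $j=0$ is at most $K$. For $j\ge1$,

$$\prod_{0\le i<n,\ i\ne j}|i^2-j^2|=\tfrac12(n-1-j)!\,(n-1+j)!\ge\tfrac12((n-1)!)^2,$$

so the weight has modulus at most $2K/(1+9j^2)$. Summing gives $\|H_0\|_1\le\cosh(\pi/3)<1.61$.

Define $H$ by

$$1-H=(1-H_0)^q\sum_{k<q}\binom{q-1+k}{k}H_0^k.$$

Then $H$ is divisible by $H_0^q$, so it uses only samples from earlier blocks. Also $\|H\|_1\le24^q$. Filtering preserves the bandwidth, so the prediction error of $H$ is at most $\rho=2^{-q(n-3)}$. If $q=1$, then $H=H_0$.

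*Step 3 (lower bound).* Apply $H$ to the stored estimates, starting from zero estimates with error bound 1. Divide each resulting uncertainty interval into two equal cells if $q=1$, and into $2^{6q}$ equal cells otherwise, rounding the division points to levels. This uses at most $p$ levels per block.

If the stored errors are at most $E$, the new error is at most $0.81E+\rho+\delta$. The errors are therefore eventually at most $6(\rho+\delta)$. Interpolation with a fixed rapidly decaying low-pass kernel, truncated to finite delay, loses only a constant factor. For $\lambda\ge\lambda_0$, we obtain

$$b^*\ge\min\{B,\ c\lambda\ell\min(M,\ell)\}-C.$$

Together with Theorem 2, this gives $b^*\ge cF-C$. The fixed level 0 with estimates $\pm1/2$ gives $\epsilon^*\le3/4$. The additive constant can therefore be absorbed by decreasing $c$. □
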